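# The Price of Accuracy in the Least Core of Scheduling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $k$-machine scheduling game, the cost of a coalition is the minimum total weighted completion time of its jobs on $k$ identical machines. For $k=1$, Schulz and Uhan gave a formula for a least core allocation and a fully polynomial time approximation scheme for the least core value. For every fixed $k$, and assuming the Strong Exponential Time Hypothesis, we determine the best possible exponent of $1/\epsilon$ in the running time of such a scheme: it is $k/2$. For $k\ge2$, finding an approximate least core allocation also has exponent $k/2$, whereas approximating the total cost has exponent $(k-1)/2$. The algorithms are unconditional. For $k=1$, we need $O(n\log n+\min\{n^{3/2}\epsilon^{-1/2},\,n\epsilon^{-3/4}\})$ arithmetic operations. The same bound holds for weighted completion time scheduling on two machines, improving the classical $O(n^2/\epsilon)$.

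## 1. Introduction

Suppose that each member of a group has one job to process, and that any coalition may leave and set up its own shop of $k$ identical machines. Jobs in a shared shop delay one another, so leaving is attractive. To keep the group together, one needs a division of the total cost and an exit fee that makes the division stable. We ask how the time needed to compute these grows with the required accuracy.

Let $N=\{1,\dots,n\}$, where $n>k$. Job $j$ has a positive integer processing time $p_j$ and a positive integer weight $w_j$. In the *$k$-machine scheduling game*, the cost $v_k(S)$ is the minimum sum of weighted completion times of the jobs in $S$, scheduled non-preemptively on $k$ identical machines. Writing $x(S)=\sum_{j\in S}x_j$, the *least core value* is
$$z^*=\min\{z:\ x(N)=v_k(N),\ \ x(S)\le v_k(S)+z\ \text{ for all } S\ne\emptyset,N\}.$$
The optimal vectors $x$ form the *least core*, and $x(S)-v_k(S)$ is the *excess* of $S$.

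For $0<\epsilon<1$, to *approximate* a number $a$ is to compute a number in $[a,(1+\epsilon)a]$. An *approximate least core allocation* is a vector $x$ with $x(N)\ge v_k(N)$ under which every $S\subseteq N$ has excess at most $(1+\epsilon)z^*$.¹

Schulz and Uhan [15, 16] studied the case $k=1$ as a game with supermodular costs. They gave an explicit least core allocation and a fully polynomial time approximation scheme for $z^*$. How fast can such a scheme be? And does the allocation remain easier than the value when $k\ge2$?

Define the *exponent* of a problem to be the infimum of all $b\ge0$ such that it can be solved in time $\epsilon^{-b}$ times a polynomial in the input length. Under the Strong Exponential Time Hypothesis (SETH),² we obtain all the relevant exponents.

**Theorem 1.** *Fix $k$ and assume SETH. The exponents for $k$-machine scheduling games are as follows. The upper bounds do not need SETH.*

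| | $k=1$ | $k\ge2$ |
|---|---|---|
| approximating $v_k(N)$ | $0$ (Smith's rule) | $(k-1)/2$ |
| approximate least core allocation | $0$ (by [15]) | $k/2$ |
| approximating $z^*$ | $1/2$ | $k/2$ |

So computing the exit fee has the same exponent as scheduling with one more machine. Section 2 proves the lower bounds. Sections 3 and 4 prove the upper bounds, including the explicit running times in the abstract.³

**Earlier work.** For $k=1$, computing $z^*$ is a half-product problem, and the best bound we know of is $O(n^2/\epsilon)$ [7]. Sahni's scheme [14] for two-machine scheduling has the same running time, and its extension to $m$ machines has exponent $m-1$. Our algorithms halve these exponents. Recent speedups for parallel machines [5, 6] concern exact algorithms. Penalties in parallel-machine games were considered by Liu, Qi and Xu [12].

Our lower bounds start from work of Bringmann, Dürr and Węgrzycki [4] on exact algorithms. The bound for $v_k(N)$ is essentially their reduction with the gap made explicit. The bounds for the least core with $k\ge2$ require a new construction.

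Our algorithms prune the Lawler–Moore dynamic program [11] geometrically. They exploit the fact that the beginning and the end of a schedule interact through an inner product, which is also used in [6]. The geometric tools come from [1, 2, 13], and similar pruning rates are known in optimal control [8]. The passage from violated constraints to the least core follows [15, 16].

**Notation.** Index the jobs so that the ratios $\rho_j=w_j/p_j$ are nonincreasing. By Smith's rule, each machine may process its jobs in this order. The *delay* of a set $M$ is
$$d(M)=\sum_{i,j\in M,\ i<j}p_iw_j=\sum_{i,j\in M,\ i<j}\min\{p_iw_j,\ p_jw_i\}.$$
Expanding the square gives the standard identity (see [9])
$$2d(M)+\sum_{j\in M}p_jw_j=\int_0^\infty p(\{j\in M:\rho_j>t\})^2\,dt.\tag{1}$$

Let $c_k(S)$ be the minimum of $\sum_a d(M_a)$ over partitions of $S$ into $k$ possibly empty sets. Then $v_k(S)=c_k(S)+\sum_{j\in S}p_jw_j$. Subtracting $p_jw_j$ from each $x_j$ preserves all excesses, so we work with the game $c=c_k$.

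**Lemma 2.** *Let $C=c(N)$. Then $C/4\le z^*\le C$, and the least core lies in $[-C,C]^N$.*

*Proof.* Since $n>k$, we have $C\ge1$. The equal split shows that $z^*\le C$. Let $x$ be in the least core, and let $S$ be a uniformly random subset of $N$. Restricting an optimal schedule to $S$ gives $\mathbb E\,c(S)\le C/4$, while $\mathbb E\,x(S)=C/2$. Since $\emptyset$ and $N$ have excess zero, $z^*\ge C/4$. Finally, $x_j\le z^*$ and $x_j\ge C-c(N\setminus\{j\})-z^*\ge-z^*$. ∎

¹ For $k\ge2$, computing $v_k(N)$ is NP-hard, so we allow a surplus. If $v_k(N)$ is known, the surplus can be refunded to any agent.

² SETH asserts that for each $\delta>0$ there is a $K$ such that $K$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

³ Explicit running times count arithmetic operations, including rounding to an integer or a power of two. All numbers have length polynomial in the input length and $\log(1/\epsilon)$, so Theorem 1 holds in the bit model. Hidden constants and polynomials may depend on the number of machines and on the constant $\alpha$ used below.

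## 2. Computational complexity

An instance of *Grouped $m$-way Partition* is a set $A$ of $n$ items, divided into groups $G_1,\dots,G_r$ of $ms$ items each. Item $j$ has an integer size $a_j\in[T(1-n^{-10}),T]$. Call $M\subseteq A$ *perfect* if it has exactly $s$ items from each group and $a(M)=a(A)/m$. The question is whether $A$ can be partitioned into $m$ perfect sets.

By [4, Theorem 2.2], under SETH this problem cannot be solved in time $2^{o(n)}T^{m-1-\eta}$, for any $m\ge2$ and $\eta>0$. We use this to show the following.

**Theorem 3.** *Assume SETH.*

1. *For fixed $m\ge2$, approximating $v_m(N)$ has exponent at least $(m-1)/2$. For $k=1$, approximating $z^*$ has exponent at least $1/2$.*
2. *For fixed $k\ge2$, approximating $z^*$ and finding an approximate least core allocation both have exponent at least $k/2$, even if $v_k(N)$ is given.*

*Proof.* We decide Grouped $m$-way Partition using one call with $\epsilon=\Omega((nT)^{-2})$, on an input of length $\mathrm{poly}(n,\log T)$. The remaining work takes time $\mathrm{poly}(n,\log T)\,T^{m-1}$. An exponent below $(m-1)/2$ would therefore contradict [4].

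We may assume that $m$ divides $a(A)$ and that $n$ exceeds any given constant. We may also assume $T\ge n^{10}$, since otherwise all sizes are equal.

*Jobs and prices.* Item $j\in G_i$ becomes a job with $p_j=a_j$ and $w_j=(T^2+r-i)a_j$. Put $\lambda_i=1$ for $i<r$ and $\lambda_r=T^2$. Define
$$L_i(M)=a\big(M\cap(G_1\cup\dots\cup G_i)\big),\qquad \mu_i=L_i(A)/m,$$
$$u=\tfrac12\sum_i\lambda_i\mu_i^2,\qquad D(M)=\tfrac12\sum_i\lambda_i(L_i(M)-\mu_i)^2.$$
Give job $j\in G_i$ the price $\pi_j=a_j\sum_{h\ge i}\lambda_h\mu_h-p_jw_j/2$. By (1),
$$\pi(M)-d(M)=u-D(M)\qquad\text{for all } M\subseteq A.\tag{2}$$
The quantities $u$, $d(A)$ and $v_1(A)$ are all $O(n^2T^4)$.

The number $\mu_i$ lies at most $T/n^9$ below $isT$. Likewise, $L_i(M)$ lies at most $T/n^9$ below $T$ times the number of items it counts. If $M$ has the wrong number of items from some group, it follows that $|L_i(M)-\mu_i|\ge T/2$ for some $i$. If $M$ has the wrong total size, the last term of $D(M)$ is at least $T^2/2$. Hence
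$$D(M)\le T^2/n^{17}\ \text{ if $M$ is perfect},\qquad D(M)\ge T^2/8\ \text{ otherwise}.\tag{3}$$

*Part 1.* By (2),
$$c_m(A)=\pi(A)-mu+\min\sum_a D(M_a),$$
where the minimum is over partitions of $A$ into $m$ sets. This minimum is at most $T^2/16$ for a yes-instance and at least $T^2/8$ for a no-instance. So approximating $v_m(A)$ with a suitable $\epsilon=\Theta((nT)^{-2})$ decides the instance.

For the single-machine game, Schulz and Uhan [15] proved that $z^*=\frac12\max_{S\neq\emptyset,N}\{v_1(N)-v_1(S)-v_1(N\setminus S)\}$. Equivalently,
$$z^*=\tfrac12\big(d(N)-c_2(N)\big).\tag{4}$$
So the case $m=2$ also gives the bound for $z^*$.

*Part 2: the game.* Take $m=k+1$. We add one job that lets us read the answer from an allocation, and $k+2$ jobs that control what fraction of the agents defect.

First add a job $o$ with $p_o=p(A)$ and $w_o=w(A)$, and let $A^+=A\cup\{o\}$. For $j\in A$,
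$$\min\{p_ow_j,\ p_jw_o\}\ge\sum_{i\in A}\min\{p_iw_j,\ p_jw_i\}.$$
Thus moving $j$ off the machine of $o$ never increases the delay. As $k\ge2$, every subset of $A^+$ containing $o$ has an optimal schedule in which $o$ is alone.

Set $\pi_o=u$. By (2),
$$\pi(S)-c(S)\le ku\qquad\text{for all } S\subseteq A^+.\tag{5}$$
Any $k$ disjoint perfect sets leave a perfect remainder. So, for a no-instance, (3) gives
$$\pi(S)-c(S)\le ku-T^2/8\qquad\text{for all } S\subseteq A.\tag{6}$$

Next add a set $F$ of $k+2$ jobs, each with processing time $\delta$ and weight $H/\delta$, where
$$H=\lceil 2d(A)+k^2u+T^2\rceil,\qquad \delta=\frac1{2(k+2)w(A)}.$$
Let $N=A^+\cup F$. Dividing all processing times by $\delta$ makes the data integral and only rescales the game.

Two jobs of $F$ on one machine cause delay $H$. Since $k+2\le2k$, we have $c(S)=H\max\{|S|-k,0\}$ for $S\subseteq F$. All delays between $F$ and $A^+$ add up to at most $1$. Therefore
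$$c_0(S)\le c(S)\le c_0(S)+1,\qquad\text{where } c_0(S):=c(S\cap A^+)+c(S\cap F).\tag{7}$$

The dynamic program over machine loads computes $c(N)$ in $O(n(nT)^{k-1})$ operations, because each load takes $O(nT)$ values and $k-1$ loads determine the last. We can therefore compute
$$Z=ku+\theta\big(c(N)-\pi(A^+)\big),\qquad\text{where }\theta=\frac{k}{k+2}.$$
Put $\beta=T^2/(40(k+2))$. We claim that
$$Z-\beta\le z^*\le Z\ \text{ for a yes-instance},\qquad z^*\le Z-10\beta\ \text{ for a no-instance}.\tag{8}$$

*Upper bounds in (8).* Let $\tau=0$ for a yes-instance and $\tau=T^2/8$ for a no-instance. Charge $\pi_j$ to each $j\in A$ and $u-\tau$ to $o$. Divide the remaining amount $X=c(N)-\pi(A^+)+\tau$ equally among $F$. By (5) and (6), subsets of $A^+$ have excess at most $ku-\tau$.

We have $2H\le c(N)\le2H+d(A)+1$. Also $\pi(A^+)=d(A)+(2-k^2)u$, by (2). Hence $|X-2H|\le H$, and each job in $F$ pays between $0$ and $H$. Subsets of $F$ thus have excess at most $\theta X$. By (7),
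$$z^*\le ku-\tau+\theta X=Z-(1-\theta)\tau,$$
which gives both upper bounds.

*Lower bound in (8).* For a yes-instance, partition $A^+$ into $k+1$ perfect sets and $\{o\}$. Add one job of $F$ to each part. Let $S$ be the union of $k$ of these $k+2$ parts, chosen uniformly at random. Every agent lies in $S$ with probability $\theta$. Scheduling each chosen part on its own machine, and using (2) and (3), we get
$$\mathbb E\,c(S)\le\theta\pi(A^+)-ku+kT^2/n^{17}+1.$$
For large $n$, the last two terms sum to at most $\beta$. Hence
$$\mathbb E\,[x(S)-c(S)]\ge Z-\beta\qquad\text{whenever } x(N)\ge c(N).\tag{9}$$
This proves (8).

*Reading off the answer.* Take $\epsilon=\beta/(3H)=\Omega((nT)^{-2})$. Since $z^*\le c(N)\le3H$, we have $\epsilon z^*\le\beta$. By (8), an approximation of $z^*$ decides the instance.

Suppose instead that we are given an approximate least core allocation $x$. All its excesses are at most $z^*+\beta$. Consider
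$$E=\max_{S\ni o}\{x(S)-c_0(S)\}.$$
For a no-instance, (7) and (8) give $E\le Z-9\beta+1\le Z-8\beta$. For a yes-instance, (9) gives $\theta E+(1-\theta)(Z+\beta)\ge Z-\beta$. Since $\theta\ge1/2$, this implies $E\ge Z-3\beta$.

It remains to compute $E$. The entries of $x$ are $O(H)$ in absolute value, as in Lemma 2. We round them to multiples of $1/|N|$, which changes $E$ by at most $1\le\beta$. The maximization splits between $F$ and $A^+$, and the part for $F$ has constant size. In the other part, $o$ occupies one machine, and each job of $A$ is either left out or placed on one of $k-1$ machines. Dynamic programming over these $k-1$ loads takes $O(n(nT)^{k-1})$ operations. ∎

## 3. Approximation through maximally violated constraints

We now match the exponent $k/2$. Classical schemes keep one state in each cell of a grid. We instead keep a few states that approximately preserve the minimum of every linear function.

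The next lemma is a variant of the kernel construction of Arya, da Fonseca and Mount [2]. We include a proof to show that rational arithmetic suffices. It relies on their packing bound [2, Lemma 2.6], which reads as follows after rescaling.

Let $K\subseteq\mathbb R^{g+1}$ be a convex body lying between two concentric balls of fixed radii, and let $\delta>0$ be sufficiently small. Write $M(x)=x+\frac15((K-x)\cap(x-K))$. Then any family of pairwise disjoint regions $M(x)$, with centers $x\in K$ at distance exactly $\delta$ from the boundary of $K$, has $O(\delta^{-g/2})$ members.

**Lemma 4.** *Fix $g\ge1$ and $\alpha>0$. Given a finite nonempty $Y\subseteq\mathbb Q^{g+1}$ and $\kappa\in(0,1)$, one can find a subset $Y'$ of size $O(\kappa^{-g/2-\alpha})$ such that every linear function $f$ satisfies*
$$\min_{Y'}f\le\min_Yf+\kappa\big(\max_Yf-\min_Yf\big).$$
*This takes $O(|Y|\log(2/\kappa))$ operations on rationals of polynomial length.*

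*Proof.* We describe one round of clustering, with a small constant $\delta$. Work in the affine hull of $Y$; dimensions zero and one are trivial. Choose a simplex greedily, each vertex being a point of $Y$ farthest from the affine hull of the earlier ones. Mapping it to a fixed simplex gives the usual normalization (cf. [1]): the convex hull of $Y$ lies between the balls of radii $r_0$ and $1$ about the origin, where $r_0>0$ depends only on $g$.

Fix a finite $\delta$-net of the unit sphere consisting of rational unit vectors. For $e$ in the net, define
$$s_x(e)=\max_{y\in Y}e\cdot y+\delta-e\cdot x.$$
The body $K=\{x:s_x(e)\ge0\text{ for all }e\}$ lies between the balls of radii $r_0$ and $2$. The distance from $x\in K$ to the boundary, its *depth*, is $\min_e s_x(e)$.

Discard the points of $Y$ with depth above $3\delta$. Move each remaining point $y$ toward the origin until its depth is $3\delta$, and call the result $\tilde y$. It moves by at most $3\delta/r_0$. Now repeatedly pick an unclustered point $x$, and cluster with it all unclustered $y$ such that
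$$|e\cdot(\tilde y-\tilde x)|\le s_{\tilde x}(e)/2\quad\text{for all } e.$$

If $M(\tilde x)$ meets $M(\tilde y)$, then $\Delta=|e\cdot(\tilde y-\tilde x)|$ satisfies $\Delta\le(2s_{\tilde x}(e)+\Delta)/5$, so the displayed condition holds. The picked points therefore have disjoint regions, and there are $O(\delta^{-g/2})$ clusters.

Suppose $y$ maximizes $e'\cdot y$ over $Y$ for a unit vector $e'$, and let $e$ be the nearest net vector. Then $s_y(e)\le3\delta$, so $y$ is not discarded and $s_{\tilde y}(e)=O(\delta)$. Every $y'$ in its cluster has $s_{\tilde y'}(e)\le3s_{\tilde y}(e)$, and hence $s_{y'}(e)=O(\delta)$. So this cluster has width $O(\delta)$ in direction $e$, and therefore in direction $e'$. The width of $Y$ is at least $2r_0$.

Thus, for some $b$ depending only on $g$, one round takes linear time and produces at most $b\delta^{-g/2}$ clusters. For each nonconstant $f$, some cluster contains a minimizer of $f$ and has $f$-range at most $b\delta$ times that of $Y$.

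Recurse on the clusters, using their original coordinates, to depth $\lceil\log(1/\kappa)/\log(1/(b\delta))\rceil$. Keep one point from each final cluster. The size bound follows for small enough $\delta$, because $\log(b\delta^{-g/2})/\log(1/(b\delta))\to g/2$ as $\delta\to0$. ∎

We apply this to the maximally violated constraint problem of [15]. A *partial schedule* consists of disjoint sets $M_1,\dots,M_k$. For given prices $x$, its *value* is $\sum_a(d(M_a)-x(M_a))$. The minimum value is $\mathrm{OPT}=\min_S\{c(S)-x(S)\}\le0$.

**Lemma 5.** *Fix $k\geq 1$ and $\alpha>0$. Given $x\in\mathbb Q^N$, a positive $U\ge\|x\|_1$ and $\eta\in(0,1)$, one can find a partial schedule of value at most $\mathrm{OPT}+\eta U$ in time $\eta^{-k/2-\alpha}$ times a polynomial in the input length.*

*Proof.* Represent a partial schedule of $\{1,\dots,j\}$ by its *state* $(\ell,\gamma)$, where $\ell\in\mathbb Z^k$ lists the machine loads and $\gamma$ is the value. A *completion* is a partial schedule of the later jobs. If a completion has value $\gamma'$ and puts total weight $e_a$ on machine $a$, then the combined value is
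$$\gamma+e\cdot\ell+\gamma'.\tag{10}$$

Start with the empty schedule. At stage $j$, do the following.

1. Extend each retained state in the $k+1$ possible ways.
2. Discard states with $\gamma>2U$.
3. Group the remaining states by the bit lengths of $\ell_1,\dots,\ell_k$, where $0$ has length zero.
4. Apply Lemma 4 to each group, with $g=k$ and $\kappa=\eta/(6n)$.

There are at most $(2+\log_2p(N))^k$ groups, which gives the running time.

We claim that after stage $j$, some retained state has a completion with combined value at most $\mathrm{OPT}+j\eta U/n$. Take such a solution for stage $j-1$, and split it after job $j$ as in (10). Its value is at most $U$, and each of $\gamma$, $\gamma'$ and $\gamma+\gamma'$ is at least $-U$. Hence $\gamma\le2U$ and $0\le e\cdot\ell\le2U$.

So this state survives step 2. Every state $(\hat\ell,\hat\gamma)$ in its group satisfies $-U\le\hat\gamma\le2U$ and $\frac12e\cdot\ell\le e\cdot\hat\ell\le2e\cdot\ell$. The function $\hat\gamma+e\cdot\hat\ell$ thus has range at most $6U$ on the group. Step 4 loses at most $\eta U/n$, which proves the claim. ∎

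As in [15], the ellipsoid method and binary search turn this into a scheme for the least core. We must also allow for the fact that $c(N)$ is unknown.

**Theorem 6.** *Fix $k\ge1$ and $\alpha>0$. One can approximate $z^*$ and find an approximate least core allocation in time $\epsilon^{-k/2-\alpha}$ times a polynomial in the input length.*

*Proof.* Let $C=c(N)$ and $\sigma=1/\lceil24/\epsilon\rceil$.

We first estimate $C$. For $b=1,2,4,\dots$, apply Lemma 5 with all prices equal to $2b$, with $U=2nb$, and with $\eta=\sigma/(4n)$. The error is at most $\sigma b/2$. Stop as soon as the output schedules every job.

If $b\ge C$, every incomplete schedule is worse than the optimum by at least $b$. So we stop with $b<2C$, and the delay $\hat C$ of the output satisfies $C\le\hat C\le(1+\sigma)C$.

Put $h=\sigma\hat C$. For $z\ge0$, define
$$K(z)=\{x\in[-\hat C,\hat C]^N:\ x(N)\ge\hat C-h,\ \ x(S)\le c(S)+z\ \text{ for all }S\subseteq N\}.$$
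By Lemma 2, $K(z)$ is nonempty when $z\ge z^*$.

Given $x$, check the box and budget constraints, and then apply Lemma 5 with $U=n\hat C$ and $\eta=\sigma/n$. If the output violates $\sum_a x(M_a)\le\sum_a d(M_a)+z$, this inequality separates $x$ from $K(z)$. Otherwise all excesses are at most $z+h$, and we *accept* $x$.

Until it accepts, this procedure is a valid separation oracle for $K(z)$. So the ellipsoid method [10] either reaches an accepted point or shows that $K(z)$ is empty, in which case $z<z^*$. The number of calls is polynomial in the input length and $\log(1/\epsilon)$.

We know that $0<z^*\le\hat C$. Binary search over the multiples of $h$ therefore finds a value $z$ with $z-h<z^*$, together with a point $x$ accepted for $z$. Add $h$ to one coordinate of $x$. Now $x(N)\ge C$, and all excesses are at most
$$z+2h\le z^*+3h\le z^*+24\sigma z^*\le(1+\epsilon)z^*,$$
by Lemma 2. Refunding the surplus shows that $z^*\le z+2h$. We output $x$ and $z+2h$. ∎

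## 4. Faster schemes for the single-machine game

By (4), the least core value of the single-machine game is determined by a two-machine scheduling problem, so the ellipsoid method is unnecessary. We treat any fixed number $m$ of machines, which also gives the first row of Theorem 1.

**Theorem 7.** *Fix $m\ge2$ and $\alpha>0$. One can schedule $N$ on $m$ machines with delay at most $c_m(N)+\epsilon\,d(N)$ using*
$$O\Big(n\log n+n\big(\min\{n,\epsilon^{-1/2}\}/\epsilon\big)^{(m-1)/2+\alpha}\Big)$$
*operations. For $m=2$, the number of operations is*
$$O\Big(n\log n+\min\big\{n^{3/2}\epsilon^{-1/2},\ \ n\epsilon^{-3/4},\ \ \epsilon^{-5/4}\log(p(N)w(N))\big\}\Big).\tag{11}$$

Write $P_j=p_1+\dots+p_j$ and $W_j=w_{j+1}+\dots+w_n$. Pruning after job $j$ will cause an error proportional to $P_jW_j$. To keep these errors from growing with $n$, we merge jobs into blocks. The point of the next lemma is that merging at resolution $1/q$ loses only a fraction $O(1/q^2)$ of $d(N)$.

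**Lemma 8.** *Given the sorted jobs and an integer $q\ge1$, one can partition $N$ in $O(n)$ operations into $O(q\log(p(N)w(N)))$ blocks of consecutive jobs such that:*

1. *the sum of $P_jW_j$ over the last jobs $j$ of the blocks is at most $144q\,d(N)$;*
2. *some $m$-machine schedule that keeps every block on one machine has delay at most $c_m(N)+32m^3d(N)/q^2$.*

*Proof. The blocks.* The *class* of an index $j<n$ is the pair $(P,W)$ obtained by rounding $P_j$ and $W_j$ down to powers of two. There are $O(\log(p(N)w(N)))$ classes, and each is an interval of indices.

The union of the rectangles $[0,P_j]\times[0,W_j]$ has area $d(N)$. It contains the disjoint rectangles $(P/2,P]\times(W/2,W]$, one for each class. Hence
$$\sum_{\text{classes}}PW\le4d(N).\tag{12}$$

Consider a class with indices $j_0,\dots,j_1$. Make $j_0$ a block by itself, and put $R=W/P$. Split the jobs $j_0+1,\dots,j_1$ into the set $I$ of those with $\rho_j\le R$ and the set $I'$ of the others. Note that $p(I)<P$.

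Label each $j\in I$ by $(\lfloor qP_j/P\rfloor,\lfloor q\rho_j/R\rfloor)$. Both coordinates are monotone, so at most $2q$ labels occur. For each label, the first job forms one block, and the remaining jobs, if any, form a *light* block. A light block $B$ has $p(B)<P/q$, and its ratios span a closed interval $J_B$ of length less than $R/q$.

Reversing the job order and interchanging processing times with weights preserves all delays. We divide $I'$ by the same rule in this reversed instance. Finally, job $n$ is a block by itself.

Each class contributes at most $8q+1$ blocks, and $P_jW_j<4PW$ within the class. So (12) gives assertion 1.

*Keeping the light blocks together.* Take any schedule and one set $I$. We reassign only the jobs in its light blocks, so that each of these blocks lies on one machine, and increase the delay by at most $4m^3PW/q^2$. The same argument applies to $I'$ by symmetry. Doing this for all classes in turn proves assertion 2, by (12).

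For a fractional assignment $y$ of jobs to machines, define
$$L_a(t)=\sum_{j:\rho_j>t}p_jy_{ja},\qquad \phi_a(t)=\int_0^tL_a(t')\,dt',\qquad Q(y)=\sum_a\int_0^\infty L_a(t)^2dt.$$
For integral $y$, (1) shows that $Q(y)$ is twice the delay plus a constant.

Let $y$ minimize $Q$ when the jobs in the light blocks of $I$ may be assigned fractionally and all other jobs stay fixed. We have $\partial Q/\partial y_{ja}=2p_j\phi_a(\rho_j)$. So, for a job $j$ in one of these blocks,
$$y_{ja}>0\quad\Longrightarrow\quad\phi_a(\rho_j)=\min_b\phi_b(\rho_j).\tag{13}$$

Let $A_B$ be the set of machines that $y$ uses on the light block $B$. We round $y$ using a theorem of Bárány and Grinberg [3]: if $V_1,V_2,\dots$ are subsets of the unit ball of a norm on $\mathbb R^m$, each with $0$ in its convex hull, then one can choose a vector from each so that all partial sums have norm at most $2m$.

Apply this, in the maximum norm scaled by $P/q$, to the sets
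$$\Big\{p(B)\mathbf 1_a-\sum_{j\in B}p_jy_j:\ a\in A_B\Big\},$$
where $\mathbf 1_a$ is the $a$th unit vector. We obtain an integral assignment $y'$ that places each $B$ on one machine of $A_B$.

A prefix of the jobs cuts through at most one block. So the change $\Delta_a$ in $L_a$ satisfies $|\Delta_a(t)|\le(2m+1)P/q$, and it vanishes for $t\ge R$. We have
$$Q(y')-Q(y)=2\sum_{j,a}p_j(y'_{ja}-y_{ja})\phi_a(\rho_j)+\sum_a\int_0^R\Delta_a(t)^2dt.$$
The second term is at most $m(2m+1)^2PW/q^2$. The first is at most
$$\frac{2P}{q}\sum_{a<b}\ \sum_{B:\,a,b\in A_B}\ \max_{J_B}|\phi_a-\phi_b|.\tag{14}$$

*Bounding (14).* Fix $a<b$ and let $\psi=\phi_a-\phi_b$. Let $B_1,\dots,B_r$ be the light blocks that use both machines, in order. By (13) and continuity, $\psi$ has a zero $t_i\in J_{B_i}$ for each $i$, and $t_1\ge\dots\ge t_r$.

On each $J_{B_i}$ we have $|\psi'|=|L_a-L_b|\le2P$ almost everywhere. So $B_1$ and $B_r$ together contribute at most $4PR/q$ to the inner sum.

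For $1<i<r$, we have $J_{B_i}\subseteq[t_{i+1},t_{i-1}]$. If this interval is a point, then $B_i$ contributes nothing. Otherwise $\psi'$ has mean zero on $(t_{i+1},t_{i-1})$. Its oscillation there is at most the total processing time $s_i$ of the jobs with ratios in this open interval. Thus $|\psi'|\le s_i$ there, and $B_i$ contributes at most $s_iR/q$.

All the jobs counted by the $s_i$ belong to $I$, and each is counted at most twice. Hence $\sum_is_i\le2P$, and the inner sum in (14) is at most $6PR/q=6W/q$. Altogether,
$$Q(y')-Q(y)\le\big(m(2m+1)^2+6m(m-1)\big)PW/q^2\le8m^3PW/q^2.$$
Since $Q(y)$ is at most the value of $Q$ at the original schedule, the delay increases by at most $4m^3PW/q^2$. ∎

*Proof of Theorem 7.* Run the dynamic program with states $(\ell,\gamma)$, now with zero prices and with every job assigned to a machine. After job $j$ the loads sum to $P_j$, so the states lie in an affine space of dimension $m$.

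In (10) we now have $0\le e\cdot\ell\le P_jW_j$. So we lose nothing by discarding states whose $\gamma$ exceeds the smallest by more than $P_jW_j$. On the remaining states, $\gamma+e\cdot\ell$ has range at most $2P_jW_j$. Lemma 4 then retains $O(\kappa^{-(m-1)/2-\alpha/2})$ states and loses at most $2\kappa P_jW_j$.

For $m=2$, we achieve the same loss in $O(K)$ operations per stage, where $K=\lceil\kappa^{-1/2}\rceil$. Up to a term independent of the state, (10) equals $\gamma+t\ell_1$, with $t=e_1-e_2\in[-W_j,W_j]$. Keep the states sorted by $\ell_1$, merging the two extended lists at each stage. The lower envelope of these lines can then be computed in linear time.

Cut $[-W_j,W_j]$ into $K$ equal parts, and cut again wherever the slope of the envelope passes a multiple of $P_j/K$. From each of the $O(K)$ pieces, retain one line that appears on the envelope there. A piece has length at most $2W_j/K$, and its slopes differ by at most $P_j/K$. The loss is therefore at most $2P_jW_j/K^2\le2\kappa P_jW_j$.

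There are two ways to choose the stages.

- Take one job per stage and $\kappa=\epsilon/(2n)$. Since $P_jW_j\le d(N)$, the total loss is at most $\epsilon\,d(N)$.
- Take one block of Lemma 8 per stage, with $q=\lceil8m^{3/2}\epsilon^{-1/2}\rceil$ and $\kappa=\epsilon/(576q)$. Placing block $B$ on machine $a$ adds $\ell_aw(B)+d(B)$ to $\gamma$. Merging and pruning each lose at most $\epsilon\,d(N)/2$.

In the second case, $\kappa=\Theta(\epsilon^{3/2})$ and there are $O(\min\{n,\ \epsilon^{-1/2}\log(p(N)w(N))\})$ stages. Taking the faster choice gives the stated bounds. ∎

**Corollary 9.** *The least core value of the single-machine scheduling game can be approximated within the bound (11). For fixed $m\geq 2$, a schedule on $m$ identical machines with total weighted completion time at most $(1+\epsilon)v_m(N)$ can be found within the bounds of Theorem 7.*

*Proof.* Apply Theorem 7 with $m=2$ and accuracy $\epsilon/2$, and let $\hat C$ be the delay obtained. By (4), the number $(d(N)-\hat C)/2+\epsilon\,d(N)/4$ lies between $z^*$ and $z^*+\epsilon\,d(N)/4$. By Lemma 2, it is at most $(1+\epsilon)z^*$.

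For the second statement, (1) and the Cauchy–Schwarz inequality give $v_m(N)\ge d(N)/m$. So accuracy $\epsilon/m$ suffices. ∎

Theorems 3 and 6 and Corollary 9 together prove Theorem 1. We do not claim that the dependence on $n$ is optimal. In particular, we leave open whether $O(n\log n+n\epsilon^{-1/2})$ operations suffice for the single-machine game.
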